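# A short proof of finite tracing for the capped ℓ₁-path with a Stieltjes matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Han, Gómez, Cui and Pang showed that a path of local minimizers of a capped ℓ₁-regularized quadratic program with a Stieltjes matrix can be traced by parametric pivoting, with a restoration procedure at each jump. They proved that a restoration takes at most 3n iterations, that the whole scheme is finite if its ratio tests have no ties, and that it takes O(n) iterations for nonnegative variables. This note gives a short, self-contained proof of all three theorems. The main observation is that every test in the restoration compares one monotone quantity per coordinate with a threshold, and that the threshold for an upward move lies strictly above the threshold for undoing it. This replaces the least-element theory and the case analysis of the original proof. It also shows how to resolve ties, so that the nondegeneracy assumption can be dropped.

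**Keywords** Capped ℓ₁-function · Solution paths · Stieltjes matrices · Degeneracy

**Mathematics Subject Classification** 90C20, 90C26, 90C31, 90C33

## 1 Introduction

Let $Q\in\mathbb R^{n\times n}$ be a Stieltjes matrix, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries. Given $q\in\mathbb R^n$, $p\in\mathbb R^n_{++}$ and $\delta>0$, the capped ℓ₁-problem with parameter $\gamma\ge0$ is

$$
\underset{\ell\le x\le u}{\textbf{minimize}}\quad \theta_\gamma(x)\triangleq q^\top x+\tfrac12x^\top Qx+\sum_{i=1}^n\lambda_i\min(|x_i|,\delta),\qquad \lambda_i\triangleq\frac{\gamma p_i}{\delta}. \tag{1}
$$

As in [3], the bounds satisfy $\ell_i<-\delta$ and $u_i>\delta$, except in Sect. 5, where $\ell=0$.

A feasible $x$ is *directionally stationary* (dstat) if $\theta_\gamma'(x;z-x)\ge0$ for all feasible $z$. It is a *strong local minimizer* if $\theta_\gamma(z)\ge\theta_\gamma(x)+\kappa\|z-x\|^2$ for some $\kappa>0$ and all feasible $z$ near $x$. The second property implies the first. The task is to compute such a point for every $\gamma\ge0$.

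### 1.1 Motivation

Problem (1) models sparse estimation in Gaussian Markov random fields, where the whole path is used to select $\gamma$. Algorithm III of He, Han, Gómez, Cui and Pang [3] decreases $\gamma$ by pivoting until a component reaches $\pm\delta$. It then restores stationarity and resumes pivoting. The main theorem of [3] is the second of its three theorems:

- [3, Theorem 19]: a restoration reaches a dstat point with a strictly smaller objective value in at most $3n$ iterations.
- [3, Theorem 20]: if every ratio test has a unique maximizing index, the algorithm traces a dstat path on $[0,\infty)$ in finitely many iterations.
- [3, Theorem 21]: if $\ell=0$, it does so in $O(n)$ iterations, with or without ties.

The proofs in [3] are the only ones we know. They use an imported characterization of dstat points, a monotonicity result for objective values along the path, and a least-element theorem from [7]. Their core, [3, Lemma 18], establishes five assertions by following indices through the possible changes of sets. The treatment of ties is left there for further work.

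### 1.2 Contributions and outline

We prove all three theorems, for the same algorithms, without using any of these auxiliary results. There are two simplifications.

- In terms of the vector $y$ defined in (2), the six tests of the restoration become the three pairs of thresholds in (6). The invariant that makes the restoration work can then be read off.
- Each choice of index sets is abandoned at a value of $\gamma$ that depends only on that choice. Termination therefore has to be proved only at a fixed $\gamma$, and objective values at different parameters are never compared.

The scheme that we analyze is defined for all data and coincides with Algorithm III when there are no ties.

Section 2 discusses earlier work and gives a comparison lemma. Section 3 lists the optimality conditions. Theorems 4 and 5 in Sect. 4 and Theorem 7 in Sect. 5 contain Theorems 19, 20 and 21 of [3], respectively.

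*Notation:* Vector inequalities are componentwise. With a vector $x$ we associate

$$
w\triangleq-(q+Qx),\qquad y_i\triangleq x_i+\frac{w_i}{Q_{ii}}=-\frac1{Q_{ii}}\Big(q_i+\sum_{j\ne i}Q_{ij}x_j\Big), \tag{2}
$$

and likewise $w',y'$ with $x'$. We also put $c_i\triangleq\lambda_i/Q_{ii}$.

## 2 Background of the problem

The restoration in [3] adapts an algorithm of Gómez, He and Pang [2]. From [3] we keep the index sets, the convex subproblems, the count of three moves per index, and the observation that pivots go one way when $\ell=0$. Descent is proved by the usual majorization argument, familiar for the capped ℓ₁-function from [12]. Our use of thresholds borrows from the no-passing arguments of Middleton [5] and Sethna et al. [10] for systems with hysteresis.

For convex solution paths, it is well known that each active set is valid on an interval of parameters [1, 4]. We break ties between pivots by Murty's least-index rule [6], and adapt the usual proof of its finiteness; see also [8]. Least-index rules are applied to convex parametric quadratic programs in [1] and, recently, in [9]. Those papers do not treat the jumps caused by a nonconvex penalty.

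The sign pattern of $Q$ enters only through the following classical comparison principle, a relative of the monotonicity results in [11].

**Lemma 1** *If $w_i\ge w_i'$ for every $i$ with $x_i>x_i'$, then $x\le x'$ and $y\le y'$.*

*Proof* Write $x-x'=z^+-z^-$, where $z^\pm\ge0$ have disjoint supports. Then $(z^+)^\top Qz^-\le0$, so

$$
(z^+)^\top Qz^+\le(z^+)^\top Q(x-x')=(z^+)^\top(w'-w)\le0 .
$$

Hence $z^+=0$, that is, $x\le x'$. The last expression in (2) gives $y\le y'$. □

## 3 Strong local minimizers

Each index is assigned one of seven *states*. The second column below gives the corresponding index set of [3].

**Table 1** The states

| State | Set | Equation | Inequalities |
|:-:|:-:|:-:|:-:|
| $-3$ | $\alpha_\ell$ | $x_i=\ell_i$ | $w_i\le0$ |
| $-2$ | $\alpha_>^-$ | $w_i=0$ | $\ell_i\le x_i\le-\delta$ |
| $-1$ | $\alpha_<^-$ | $w_i=-\lambda_i$ | $-\delta\le x_i\le0$ |
| $0$ | $\alpha_0$ | $x_i=0$ | $-\lambda_i\le w_i\le\lambda_i$ |
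| $1$ | $\alpha_<^+$ | $w_i=\lambda_i$ | $0\le x_i\le\delta$ |
| $2$ | $\alpha_>^+$ | $w_i=0$ | $\delta\le x_i\le u_i$ |
| $3$ | $\alpha_u$ | $x_i=u_i$ | $w_i\ge0$ |

For $\gamma>0$, each row is a horizontal or vertical piece in the $(x_i,w_i)$-plane. The pieces join into three ascending *staircases*, with states $\{-3,-2\}$, $\{-1,0,1\}$ and $\{2,3\}$. An endpoint of a piece either has $|x_i|=\delta$ or is a *corner* shared by two consecutive states.

Call $x$ *regular* if $|x_i|\ne\delta$ for all $i$.

**Proposition 2** *Suppose that every pair $(x_i,w_i)$ satisfies a row of Table 1. If $x$ is regular or $\gamma=0$, then $x$ is a strong local minimizer of (1).*

*Proof* In either case, $\theta_\gamma$ differs near $x$ by a constant from the strongly convex function

$$
z\mapsto q^\top z+\tfrac12z^\top Qz+\sum_{i:\,|x_i|<\delta}\lambda_i|z_i| .
$$

The rows of the table give the optimality conditions for $x$ to minimize this function on $[\ell,u]$. □

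## 4 Computing a path of local minimizers

### 4.1 Tracing between jumps

Let $\tau\in\{-3,\dots,3\}^n$ be a vector of states. Since the principal submatrices of $Q$ are nonsingular, the equations of Table 1 have a unique solution $x^\tau(\gamma)$, which is affine in $\gamma$. Call $\tau$ *valid* at $\gamma\ge0$ if this solution also satisfies the inequalities.

The values at which $\tau$ is valid form a closed interval. When it is nonempty, let $\gamma_\tau$ be its left endpoint. If $\gamma_\tau>0$, some inequality is tight at $\gamma_\tau$ and fails for smaller $\gamma$. The index of any such inequality is called *blocking*. The twelve inequalities of Table 1 give the twelve cases of the ratio test in [3, Sect. 6.1], and the blocking indices are its maximizing indices.

Since the inequalities are affine in $\gamma$, the following holds whenever $\tau$ is valid at $\gamma_0$ and $x^\tau(\gamma_0)$ is regular:

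$$
\begin{gathered}
x^\tau(\gamma)\text{ is regular for }\gamma_\tau<\gamma\le\gamma_0;\\
\text{if }\gamma_\tau>0,\text{ every }i\text{ with }|x_i^\tau(\gamma_\tau)|=\delta\text{ is blocking.}
\end{gathered} \tag{3}
$$

A blocking index $i$ with $|x_i^\tau(\gamma_\tau)|\ne\delta$ is at a corner. A *pivot* on $i$ replaces $\tau_i$ by the other state at that corner. The new state vector is valid at the same parameter and gives the same point there.

### 4.2 Recovery of stationarity

Fix $\gamma>0$. During a restoration each index carries one of four *labels*. A label specifies an interval and an affine function $h(t)\ge\min(|t|,\delta)$ on that interval. It also specifies tests for moving to the next higher or the next lower label.

**Table 2** The labels

| Label | Set in [3] | Interval | $h(t)$ | Raising test | Lowering test |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $-2$ | $S_>^-$ | $[\ell_i,0]$ | $\delta$ | $x_i\ge-\delta$ | none |
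| $-1$ | $S_<^-$ | $[\ell_i,0]$ | $-t$ | $x_i=0,\ w_i>\lambda_i$ | $x_i\le-\delta$ |
| $1$ | $S_<^+$ | $[0,u_i]$ | $t$ | $x_i\ge\delta$ | $x_i=0,\ w_i<-\lambda_i$ |
| $2$ | $S_>^+$ | $[0,u_i]$ | $\delta$ | none | $x_i\le\delta$ |

For a vector $s$ of labels, let $x[s]$ be the unique minimizer of

$$
\Theta(x,s)\triangleq q^\top x+\tfrac12x^\top Qx+\sum_{i=1}^n\lambda_ih_{s_i}(x_i) \tag{4}
$$

over the product of the intervals. On this product $\Theta(\cdot,s)\ge\theta_\gamma$. Up to a constant, (4) is the subproblem [3, (21)], and the six tests define the six sets in [3, (22)].

Let $m_i$ be the slope of $\lambda_ih_{s_i}$. It equals $0,-\lambda_i,\lambda_i,0$ for the four labels in order. The optimality conditions for $x=x[s]$ are

$$
\begin{aligned}
w_i&\ge m_i&&\text{unless $x_i$ is the left end of its interval,}\\
w_i&\le m_i&&\text{unless $x_i$ is the right end of its interval.}
\end{aligned} \tag{5}
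$$

Equivalently, $x_i$ is the point of its interval nearest to $y_i-m_i/Q_{ii}$. Also, $w_i=Q_{ii}y_i$ when $x_i=0$. At $x[s]$ the tests therefore take the following form:

$$
\begin{array}{c|c|c}
\text{adjacent labels }a<b&\text{raise }a\text{ to }b&\text{lower }b\text{ to }a\\ \hline
-2,\,-1& y_i\ge-\delta& y_i\le-\delta-c_i\\
-1,\,1& y_i>c_i& y_i<-c_i\\
1,\,2& y_i\ge\delta+c_i& y_i\le\delta
\end{array} \tag{6}
$$

Since $c_i>0$, the raising threshold in each row is strictly above the lowering threshold.

**Algorithm R: Restoration**

*Initialization.* The input is a nonregular point $\bar x=x^\tau(\gamma)$, with $\tau$ valid at $\gamma$. If $\bar x_i=0$, let $s_i$ be either of $\pm1$. Otherwise let $s_i=\tau_i$, with $\pm3$ replaced by $\pm2$.

*Upward sweep.* While some index passes its raising test at $x[s]$, raise all such indices to their next label and recompute $x[s]$. Each repetition is a *round*.

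*Downward sweep.* Then do the same with the lowering tests, and return the final point $\hat x=x[s]$. □

**Lemma 3** *An upward round does not decrease $x[s]$, and any index that passes a lowering test after the round passed it before. Symmetrically, a downward round does not increase $x[s]$, and any index that passes a raising test after the round passed it before.*

*Proof* Let $s\le s'$, $x=x[s]$ and $x'=x[s']$. Suppose that $x_i>x_i'$. Then $s_i$ and $s_i'$ have the same sign, since otherwise $x_i\le0\le x_i'$. They thus have the same interval, and their slopes satisfy $m_i\ge m_i'$. By (5), $w_i\ge m_i\ge m_i'\ge w_i'$. Lemma 1 now gives $x\le x'$ and $y\le y'$.

So $y$ does not decrease in an upward round. By (6), an index that has just been raised is above its new lowering threshold. An index whose label is unchanged and which failed its lowering test still fails it. For a downward round, reverse the inequalities. □

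**Theorem 4** *Each sweep of Algorithm R has at most $3n$ rounds. The output $\hat x$ is regular and satisfies Table 1, so it is a strong local minimizer of (1). Moreover, $\theta_\gamma(\hat x)<\theta_\gamma(\bar x)$, and:*

*(a) if all indices with $|\bar x_i|=\delta$ have state $-2$ or $1$, the downward sweep is empty and $\hat x\ge\bar x$;*

*(b) if all of them have state $-1$ or $2$, the upward sweep is empty and $\hat x\le\bar x$.*

*Proof* In one sweep each label moves at most three times, which gives the bound. No raising test is passed after the upward sweep, and by Lemma 3 this remains so during the downward sweep. Thus every test fails at $\hat x$. Consequently, $|\hat x_i|>\delta$ for labels $\pm2$, and $|\hat x_i|<\delta$ for labels $\pm1$. If $\hat x_i\neq0$, then (5) gives a row of Table 1. If $\hat x_i=0$, then (5) gives one inequality of state $0$ and the failed test gives the other.

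For the initial labels, Table 1 implies (5), so $x[s]=\bar x$. It also shows that $\Theta(\bar x,s)=\theta_\gamma(\bar x)$ and that only indices with $|\bar x_i|=\delta$ pass a test. Those in states $-2,1$ pass a raising test, and those in states $-1,2$ pass a lowering test. Lemma 3 yields (a) and (b).

Finally, by Table 2, a label changes only when $x_i$ lies in the new interval and the change does not increase $h(x_i)$. Hence a round from $s$ to $s'$ satisfies

$$
\Theta(x[s'],s')\le\Theta(x[s],s')\le\Theta(x[s],s), \tag{7}
$$

where the first inequality is strict if $x[s']\ne x[s]$. The point moves at least once, because $\hat x$ is regular and $\bar x$ is not. Since $\Theta$ starts at $\theta_\gamma(\bar x)$ and majorizes $\theta_\gamma$, we obtain $\theta_\gamma(\hat x)<\theta_\gamma(\bar x)$. □

The hypotheses of (a) and (b) are the conditions $\mathbf A_{\rm ndec}$ and $\mathbf A_{\rm ninc}$ under which the restoration is run in [3]. In case (a), with zero components labelled $-1$, Algorithm R is Algorithm $\mathrm{II}_{\rm ndec}$ of that paper. In case (b), with zero components labelled $1$, it is the nonincreasing version. Thus Theorem 4 contains [3, Theorem 19], with the same bound $3n$.

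### 4.3 The complete scheme and its termination

**Algorithm T: Tracing the path**

*Initialization.* Let $\tau=0$, which is valid for all large $\gamma$, and let $\gamma_0=\infty$.

*General iteration.* Record $x^\tau(\gamma)$ for all real $\gamma$ with $\gamma_\tau<\gamma\le\gamma_0$. If $\gamma_\tau=0$, record $x^\tau(0)$ and stop. Otherwise set $\gamma_0=\gamma_\tau$ and $\bar x=x^\tau(\gamma_0)$.

- If $\bar x$ is regular, pivot on the least blocking index.
- If not, run Algorithm R at $\gamma_0$ and let $\tau$ be the states of $\hat x$. An index at a corner receives the vertical state, namely $-3$, $0$ or $3$. □

Every iteration starts at a regular point, so (3) applies. Suppose that each ratio test has just one blocking index. By (3), no other index can have $|\bar x_i|=\delta$. The algorithm therefore either pivots on that index or performs the single sweep of Theorem 4(a) or (b). With zero components labelled as above, this is Algorithm III of [3]. The next result thus contains [3, Theorem 20].

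**Theorem 5** *With no assumption on ties, Algorithm T stops after finitely many iterations. It produces a piecewise affine, possibly discontinuous, path of strong local minimizers of (1) on $[0,\infty)$.*

*Proof* By (3) and Proposition 2, all recorded points are strong local minimizers. If the algorithm stops, the recorded parameters cover $[0,\infty)$.

Suppose that it does not stop. The successive values $\gamma_\tau$ are nonincreasing and belong to a finite set, so they eventually equal some $\gamma^*>0$. From then on, $\bar x$ is one of the finitely many points $x^\tau(\gamma^*)$. A pivot keeps this point, and a restoration strictly decreases $\theta_{\gamma^*}$. So eventually only pivots occur, all at the same point.

Let $i$ be the largest index that is pivoted infinitely often, and consider only iterations after the last restoration and the last pivot on a larger index. The state of $i$ alternates between the two states $k$ and $k+1$ of one corner. Choose state vectors $\tau$ and $\tau'$ from which $i$ is pivoted, with $\tau_i=k$ and $\tau_i'=k+1$. For $\gamma$ slightly below $\gamma^*$, compare $x=x^\tau(\gamma)$ with $x'=x^{\tau'}(\gamma)$.

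- An index $j>i$ has the same state in both, so $x_j=x_j'$ or $w_j=w_j'$.
- An index $j<i$ is blocking in neither. Its two pairs lie on the same ascending staircase, so $(x_j-x_j')(w_j-w_j')\ge0$.
- The pair $(x_i,w_i)$ has overshot the corner, rightward or upward, along the line of state $k$. The pair $(x_i',w_i')$ has overshot it, downward or leftward respectively, along the perpendicular line of state $k+1$. In both cases $x_i>x_i'$ and $w_i>w_i'$.

Summing over the indices gives

$$
0<(x-x')^\top(w-w')=-(x-x')^\top Q(x-x'),
$$

which contradicts the positive definiteness of $Q$. □

**Remark 6** Finite termination extends to every symmetric positive definite $Q$, provided that Algorithm R repeats its two sweeps until all tests fail. Indeed, (6) and (7) do not use the signs of the off-diagonal entries. In an infinite restoration, (7) would make $x[s]$, and hence $y$, eventually constant, because there are finitely many $s$. By (6), no change of label could then be undone, which is impossible in an infinite run. The proofs of stationarity and strict descent in Theorem 4, and the proof of Theorem 5, then apply unchanged.

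## 5 The case of nonnegative variables

Let $\ell=0$. In Table 1, delete the negative states and the inequality $w_i\ge-\lambda_i$. In Table 2, delete the negative labels and the lowering test of label $1$. Zero components now receive label $1$. Proposition 2, Lemma 3 and Theorem 4 hold with the same proofs.

To cover every run of Algorithm III of [3], we now let Algorithm T select *any* blocking index $i$. It pivots on $i$ if $\bar x_i\ne\delta$, and calls Algorithm R otherwise.

**Theorem 7** *Let $\ell=0$. However the blocking indices are selected, the algorithm traces a path of strong local minimizers on $[0,\infty)$ with at most $3n$ pivots and at most $n$ restoration rounds in total. It stops within $4n+1$ iterations, and the path has at most $3n$ breakpoints.*

*Proof* Fix $\tau$ and let $\gamma$ decrease. In states $0$ and $3$, $x_i$ is constant, while in states $1$ and $2$, $w_i$ does not increase. By Lemma 1, $x$ and $y$ do not decrease, so each $y_i-c_i$ increases strictly. In state $3$, $w_i=Q_{ii}(y_i-u_i)$ does not decrease. Hence only upper bounds in Table 1 can block, and every pivot is $0\to1$ or $2\to3$.

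State $2$ is therefore assigned only by a restoration, with $x_i>\delta$. So any component equal to $\delta$ has state $1$. It is blocking, because $x_i=y_i-c_i$ in that state. Thus $\gamma$ can move only from a regular point, and the recorded points are strong local minimizers by (3) and Proposition 2. Furthermore, Theorem 4(a) applies to every restoration. It follows that $x$ and $y$ never decrease during the entire run.

We count the events involving a fixed index $i$.

- There is at most one pivot $2\to3$, since afterwards $x_i=u_i$ and the state remains $3$.
- Its label is raised at most once, since $x_i>\delta$ from the end of that restoration on.
- A pivot $0\to1$ requires $y_i=c_i$, so it can occur at only one value of $\gamma$. Only a restoration can return $i$ to state $0$. There is at most one restoration at each $\gamma$, since it leaves the point regular and pivots do not move the point. So this pivot occurs at most twice.

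Each restoration has at least one round, and each round raises a label. This gives the bounds on pivots, rounds and iterations. Each index accounts for at most three values of $\gamma$, which gives the bound on breakpoints. □

**Conclusion.** The three theorems of [3] follow from one comparison lemma, the thresholds (6), and a finiteness argument at a fixed parameter. Ties are resolved by a second sweep and a least-index rule, without perturbing the data. For variables of both signs, we obtain, like [3], no polynomial bound on the number of breakpoints.
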